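# Coordination Capacity under Local Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong coordination requires a simulated state to be indistinguishable from its target under every measurement. Nodes with classical links, however, can only measure locally and discuss the outcomes. We ask what coordination costs when the simulation has to pass only such tests, with a number of rounds that is arbitrary but does not grow with the blocklength. For targets in the interior of the separable set, on any number of finite-dimensional nodes, we determine the capacity of the no-communication network and the capacity region of the broadcast network, provided that each node speaks at least once in the test. The formulas are single-letter: the Holevo information of the auxiliary variable is replaced by the information that can be gathered at one node. For these targets, tests with any fixed number of rounds give a strictly smaller no-communication capacity exactly when at least two nodes are nonclassical. The saving can approach a factor equal to the number of nodes.

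## I. Introduction

Sensors, distributed processors and players in a game often need outputs with a prescribed correlation. The theory of coordination measures the communication and common randomness (CR) that this takes [2]. Classically, the CR needed without communication is Wyner's common information [3], and Cuff [4] found the tradeoff between the two resources. Wyner's theorem was extended to separable states by Hayashi [5], and to the one-shot setting by George et al. [6].

Nator and Pereg [1] considered networks of quantum nodes with classical resources. They showed that the no-communication network needs CR at rate
$$
\mathsf C(\omega)=\inf I(U;A_1\cdots A_m), \tag{1}
$$
where $U$ ranges over classical variables given which the target $\omega$ is a product state. They also determined the capacity region of a broadcast network. Their error criterion is the trace distance. The other criterion in use, empirical coordination, constrains only the average state of one copy [7], [8].

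The trace distance presumes a referee who collects all the quantum systems in one place. A network with classical links contains no such referee. *How much does it cost to coordinate so well that the network itself cannot detect the simulation?*

Local operations and classical communication (LOCC) can be poor at distinguishing states [9]–[12], including separable ones [13]. A scheme of Leung and Winter, reviewed in [14], hides data in Haar-random product states from a constant number of rounds. The closest work is that of Lupo, Wilde and Lloyd [15]. For channels that preserve the maximally mixed state, they give a randomization rate that suffices against all separable measurements, without a matching converse. The average state there is a product, whereas in coordination it is correlated.

In this paper we answer the question for tests with a fixed number of rounds and targets in the interior of the separable set. The quantity $I(U;A_1\cdots A_m)$ is replaced by the largest value of $I(U;VA_i)$, where $V$ is the transcript of a protocol on **one copy** and $A_i$ is what remains of **one node's** quantum system. This holds even though the testers know the code and may measure all their copies collectively.

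The main step is a resolvability theorem against interactive tests. We first prove a strong converse for the information gained by a fixed protocol. We then show that every test has an approximate description much shorter than the codebook. The difficulty is that a node's remaining quantum state depends on its earlier measurements, which may be tailored to the codebook.

The proof borrows the convex-envelope recursion for interactive protocols [16], the conditioning used in direct product theorems [17], matrix multiplicative weights [18], [19], and sampling by exponential races [20].

## II. Problem Definitions

Logarithms are to base 2. There are $m\ge2$ nodes, with finite-dimensional systems $A_1,\dots,A_m$. A state is *separable* if it is a mixture of $m$-fold products, and *interior* if it lies in the interior of the set of separable states. Adding any amount of white noise to a separable state makes it interior. A state is *classical at node $j$* if it is invariant under dephasing in some orthonormal basis of $A_j$. We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm and $h_2$ for the binary entropy.

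### A. Local Tests

The nodes speak in cyclic order, so that the speaker in round $s$ is $i(s)\equiv s \pmod m$. The speaker applies an instrument with finitely many outcomes and announces the outcome to everyone.

The transcripts form a rooted tree. Each vertex $v$ carries positive operators $E_v^1,\dots,E_v^m$, equal to the identity at the root. If $v$ has depth $s-1$, its children $w$ satisfy
$$
\sum_w E_w^{i(s)}=E_v^{i(s)},\qquad E_w^j=E_v^j\quad(j\ne i(s)). \tag{2}
$$
On input $\rho$, the vertex $v$ is reached with probability $\operatorname{Tr}[\rho\bigotimes_jE_v^j]$. Conversely, every tree satisfying (2) can be implemented, with overall Kraus operator $\sqrt{E_v^j}$ at node $j$. We call such a tree a *protocol*.

An *$r$-round test* is a protocol of depth $r$ whose last message is "accept" or "reject". Let $\mathsf d_r(\rho,\rho')$ be the supremum, over these tests, of the difference between the acceptance probabilities on $\rho$ and $\rho'$. Shorter tests are included by repeating the verdict. The testers know the code, but not the values of the CR element and the message.

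### B. No-Communication Network

The nodes share a uniform CR element $M_0\in[2^{nR_0}]$. Node $j$ prepares a state of $A_j^n$ that depends on $M_0$. Let $\widehat\rho$ be the resulting average state.

**Definition 1.** A rate is *$r$-achievable* if there is a sequence of codes with $\mathsf d_r(\widehat\rho,\omega^{\otimes n})\to0$. It is *$\infty$-achievable* if a single sequence of codes has this property for every finite $r$. The infimum of the $r$-achievable rates is denoted by $\mathsf C_r(\omega)$.

### C. Broadcast Network

Here $A_1=X$ is classical, and Nature gives node 1 a sequence $X^n\sim p_X^n$, independent of $M_0$. Node 1 broadcasts a message $M_1\in[2^{nR_1}]$, a random function of $(X^n,M_0)$. Each other node prepares a state that depends on $(M_0,M_1)$. The capacity region $\mathcal R_r(\omega)$ is the closure of the set of pairs $(R_0,R_1)$ that are $r$-achievable as in Definition 1.

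## III. Results

Let $\mathscr S(\omega)$ be the set of extensions
$$
\sigma=\sum_{a\in\mathcal U}p(a)\,|a\rangle\langle a|_U\otimes\rho_a,\qquad \rho_a=\alpha_a^1\otimes\cdots\otimes\alpha_a^m,\qquad\sum_ap(a)\rho_a=\omega,
$$
with $\mathcal U$ finite and $p>0$. A protocol of depth $t$ on one copy, with next speaker $i=i(t+1)$, defines a channel $\Lambda:A_1\cdots A_m\to VA_i$ by
$$
\Lambda\Big(\bigotimes_j\alpha^j\Big)=\sum_v|v\rangle\langle v|\otimes\sqrt{E_v^i}\,\alpha^i\sqrt{E_v^i}\;\prod_{j\ne i}\operatorname{Tr}(E_v^j\alpha^j). \tag{3}
$$
Define
$$
\mathsf I_r(\sigma)=\sup_{0\le t<r}\ \sup_{\Lambda}\ I(U;VA_i)_{\Lambda(\sigma)}. \tag{4}
$$
For instance, when $m=r=2$, this is the larger of $I(U;A_1)$ and $\sup I(U;YA_2)$, where $Y$ is the outcome of a measurement on $A_1$.

### A. No-Communication Network

**Theorem 1.** Let $m\le r\le\infty$. For every interior state $\omega$,
$$
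\mathsf C_r(\omega)=\inf_{\sigma\in\mathscr S(\omega)}\mathsf I_r(\sigma).
$$
The inequality "$\ge$" holds for every separable state.

**Corollary 2.** An interior state satisfies $\mathsf C_\infty(\omega)=\mathsf C(\omega)$ if and only if it is classical at all nodes but at most one. Otherwise, $\mathsf C_\infty(\omega)<\mathsf C(\omega)$.

**Corollary 3.** Let $\omega_0$ be the normalized projector onto the symmetric subspace of $(\mathbb C^d)^{\otimes m}$, let $\omega_s=(1-s)\omega_0+sI/d^m$, and let $m\le r\le\infty$. Then
$$
\lim_{s\downarrow0}\mathsf C(\omega_s)=\log\binom{d+m-1}{m},\qquad
\log d\le\lim_{s\downarrow0}\mathsf C_r(\omega_s)\le\log d+\log\binom{2m}{m}.
$$
For $m=2$, the second limit equals
$$
\log\big(d(d+1)\big)-\frac2{d+1}-\Big(\frac12+\dots+\frac1d\Big)\log e. \tag{5}
$$

For two qubits, the two limits are approximately $1.585$ and $1.197$ bits. As $d\to\infty$, their ratio tends to $m$.

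### B. Broadcast Network

Let $\mathscr S_{\rm BC}(\omega)$ consist of the extensions in $\mathscr S(\omega)$ in which $X$ is classical.

**Theorem 4.** Let $m\le r\le\infty$. For every interior state $\omega_{XA_2\cdots A_m}$ with $X$ classical, $\mathcal R_r(\omega)$ is the closure of
$$
\bigcup_{\sigma\in\mathscr S_{\rm BC}(\omega)}\left\{(R_0,R_1)\in\mathbb R_+^2:\ R_1\ge I(X;U)_\sigma,\quad R_0+R_1\ge\mathsf I_r(\sigma)\right\}.
$$

**Remark 1.** The target is interior whenever $p_X>0$ and each conditional state of the receivers is interior. The bound on $R_1$ is the one proved in [1]. Hence local tests do not reduce the communication rate when CR is unlimited.

## IV. Resolvability Analysis

**Theorem 5.** Let $r$ be finite, let $\sigma\in\mathscr S(\omega)$ have all $\alpha_a^j$ positive definite, and let $R>\mathsf I_r(\sigma)$. Draw $2^{nR}$ codewords $u(c)$ independently from $p^n$. Then
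$$
\mathbb E\ \mathsf d_r\Big(2^{-nR}\sum_c\rho_{u(c)},\ \omega^{\otimes n}\Big)\longrightarrow0 .
$$

Here and below, $u$ is a sequence in $\mathcal U^n$, and $\rho_u,\alpha_u^j$ are the corresponding tensor products. In this section we write
$$
P=p^n,\qquad \mathsf I=\mathsf I_r(\sigma),\qquad h=H(U)-\mathsf I,\qquad d=\max_j\dim A_j,
$$
and fix $\delta>0$. All $o(\cdot)$ and $O(\cdot)$ terms are uniform in the protocol and in $u$.

### A. Information Gained by a Fixed Protocol

Fix $t<r$ and put $i=i(t+1)$. For positive operators $\tau_a$ with sum $\tau$, let
$$
\mathsf H(\{\tau_a\})=\operatorname{Tr}\tau\log\tau-\sum_a\operatorname{Tr}\tau_a\log\tau_a
$$
be the unnormalized conditional entropy of the label. For a tuple $E$ of positive one-copy operators, put
$$
\mathsf h(E)=\mathsf H\Big(\Big\{p(a)\sqrt{E^i}\alpha_a^i\sqrt{E^i}\prod_{j\ne i}\operatorname{Tr}(E^j\alpha_a^j)\Big\}_a\Big).
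$$
This function is continuous, and homogeneous of degree one in each $E^j$.

Since $\alpha_a^j$ is positive definite, it is a finite mixture, with positive weights, of states that span the Hermitian operators. Fix such mixtures. Given $u$, draw independent random states $\beta_k^j$ from the mixtures for $\alpha_{u_k}^j$, and run the protocol on their tensor product. Let $\beta_{<k}$ collect the states of all nodes in positions before $k$. Define one-copy operators by
$$
\operatorname{Tr}(E_{v,k}^j\,\eta)=\operatorname{Tr}\big[E_v^j(\beta_{<k}^j\otimes\eta\otimes\alpha^j_{u_{>k}})\big]\ \text{ for all }\eta,\qquad
e_{v,k}^j=\frac{E_{v,k}^j}{\operatorname{Tr}(E_{v,k}^j\alpha_{u_k}^j)}. \tag{6}
$$
The product of the denominators over $j$ is $\Pr(v\mid\beta_{<k})$. It vanishes only when some $E_{v,k}^j=0$. The tuples $e_{v,k}$ lie in a fixed compact set.

**Lemma 6.** For every $u$ and every protocol of depth $t+1$ on $n$ copies, the transcript $V$ satisfies
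$$
\mathbb E\Big(nh-\sum_{k=1}^n\mathsf h(e_{V,k})\Big)_+=o(n).
$$

*Proof.* Put $W_{t+1}=\mathsf h$. Going backwards, let $W_{s-1}(E)$ be the minimum of $\sum_wW_s(E_w)$ over the splittings (2) of the tuple $E$ by the speaker $j=i(s)$.

By homogeneity and Carathéodory's theorem, $d^2+1$ terms suffice. They have the form $\sqrt{E^j}M_w\sqrt{E^j}$ for a POVM $\{M_w\}$, so $W_{s-1}$ is continuous. It is also homogeneous in each argument, convex in $E^j$, and at most $W_s$. Moreover $W_0(I,\dots,I)\ge h$, by (4) and data processing in the last round.

Fix $\varepsilon>0$. There is a finite set of Hermitian operators such that, for each tuple $e$ in our compact set, one of them, $G$, satisfies
$$
\operatorname{Tr}(GF)\le W_{s-1}(F,e^{\ne j})\ \text{ for all }F\ge0,\qquad \operatorname{Tr}(Ge^j)\ge W_{s-1}(e)-\varepsilon .
$$
Indeed, convexity gives such a linear minorant at each $e$, with error $\varepsilon/2$. After subtracting a small multiple of the identity, it works in a neighborhood of $e$. Finitely many neighborhoods cover the set.

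Let $V_s$ be the transcript after round $s$, and choose $G_k$ for $e_{V_{s-1},k}$. Then
$$
W_s(e_{V_s,k})\ge W_{s-1}(e_{V_{s-1},k})-\varepsilon+\operatorname{Tr}G_k\big(e^j_{V_s,k}-e^j_{V_{s-1},k}\big). \tag{7}
$$
If $q$ is the prior law of $\beta_k^j$, Bayes' rule gives
$$
\Pr(\beta_k^j=\beta\mid v,\beta_{<k})=q(\beta)\operatorname{Tr}(e_{v,k}^j\beta).
$$
By the spanning property, $G_k=\sum_\beta g_k(\beta)q(\beta)\beta$ for uniformly bounded functions $g_k$. Hence, for both $s'=s-1$ and $s'=s$,
$$
\operatorname{Tr}(G_ke^j_{V_{s'},k})=\mathbb E\big[g_k(\beta_k^j)\mid V_{s'},\beta_{<k}\big].
$$
In each case, the sum over $k$ differs from $\sum_kg_k(\beta_k^j)$ by a martingale with bounded increments. So the last terms in (7) sum to a variable of $L^2$ norm $O_\varepsilon(\sqrt n)$.

Summing (7) over $k$ and $s$ bounds the expectation in the lemma by $r\varepsilon n+O_\varepsilon(\sqrt n)$. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

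For a protocol of depth $t$ on $n$ copies and a leaf $v$, put
$$
\rho_{u,v}=P(u)\sqrt{E_v^i}\,\alpha_u^i\sqrt{E_v^i}\;\prod_{j\ne i}\operatorname{Tr}(E_v^j\alpha_u^j).
$$

**Proposition 7.** For large $n$, there are positive operators $\gamma_v,\Delta_{u,v}$ with
$$
\rho_{u,v}\le\gamma_v+\Delta_{u,v},\qquad\sum_v\operatorname{Tr}\gamma_v\le2^{-n(h-3\delta)},\qquad\sum_{u,v}\operatorname{Tr}\Delta_{u,v}=o(1).
$$

*Proof.* Let $\rho_v=\sum_u\rho_{u,v}$, and ignore the leaves where it vanishes. Put $N=1+\lceil(\log d)/\delta\rceil$. For $w=(v,l)$ with $l\le N$, set $\lambda_w=2^{-(l-1)n\delta}\operatorname{Tr}\rho_v$. Let $\Pi_w$ be the spectral projector of $\rho_v$ for the interval $(2^{-n\delta}\lambda_w,\lambda_w]$, or for $[0,\lambda_w]$ when $l=N$. With $\rho_{u,w}=\Pi_w\rho_{u,v}\Pi_w$, we have
$$
\sum_u\rho_{u,w}\le\lambda_w\Pi_w,\qquad\sum_w\lambda_w\operatorname{Tr}\Pi_w\le2^{n\delta}+1. \tag{8}
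$$
The eigenvalues of all the $\rho_{u,w}$ sum to one. Draw an eigenvalue $x$ with probability $x$, and put $\zeta=\frac1n\log(x/\lambda_w)\le0$.

Fix $\kappa>0$, and define
$$
T_{u,w}=(\rho_{u,w}/\lambda_w)^{\kappa/2n},\qquad\widetilde H=\sum_w\mathsf H\big(\{T_{u,w}\rho_{u,w}T_{u,w}\}_u\big).
$$
By (8),
$$
\widetilde H\le-(n+\kappa)\,\mathbb E[\zeta2^{\kappa\zeta}]. \tag{9}
$$

For a lower bound, introduce the random states $\beta$. The chain rule and strong subadditivity, applied to the state weighted by the operators $T_{u,w}$, give
$$
\widetilde H\ge\sum_k\widetilde H(U_k\mid U_{\ne k},\beta_{<k},w,A_i^n). \tag{10}
$$
If $u$ and $u'$ differ in one position, positive definiteness gives $\rho_{u,w}\le c\rho_{u',w}$ for a constant $c$. Since small powers are operator monotone, $\|T_{u,w}-T_{u',w}\|=O(1/n)$.

In the $k$th term of (10), replace the $k$th letter in the index of $T$ by a fixed letter $a_0$. This changes the term by $o(1)$, by the Alicki–Fannes–Winter (AFW) inequality [21], whose bound depends only on $|\mathcal U|$. (The missing trace can be placed in an extra block with a fixed label.) Average over $a_0\sim p$, and call the modified sequence $u$.

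The operator $T_{u,w}$ no longer depends on the letter $a$ whose entropy is measured. Node $i$ holds the image of $\alpha_a^i$ under a completely positive map. The adjoint of this map sends $I$ to the one-copy reduction $F$, as in (6), of
$$
F_{u,w}=\sqrt{E_v^i}\,\Pi_wT_{u,w}^2\Pi_w\sqrt{E_v^i}.
$$
Such a map equals $\alpha\mapsto\sqrt F\alpha\sqrt F$ followed by a channel.

Given $u$, extend the protocol by a round in which node $i$ splits $E_v^i$ into the operators $F_{u,w}$, which we call *kept*, and a remainder. By data processing and homogeneity, the $k$th term of (10) is at least $\mathbb E[1_{\rm kept}\,\mathsf h(e_{V,k})]-o(1)$, where $u\sim P$. Also $\Pr({\rm kept})=\mathbb E2^{\kappa\zeta}$. Lemma 6, applied for each $u$, yields
$$
\widetilde H\ge nh\,\mathbb E2^{\kappa\zeta}-o(n). \tag{11}
$$

From (9) and (11), $\mathbb E[(\zeta+h)2^{\kappa(\zeta+h)}]\le o(1)$. Since $y2^{\kappa y}\ge y_+-1/\kappa$ for all real $y$, and $\kappa$ is arbitrary, we get $\Pr(\zeta>-h+\delta)=o(1)$. Thus
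$$
\rho_{u,w}\le2^{-n(h-\delta)}\lambda_w\Pi_w+\Delta_{u,w},
$$
where the $\Delta_{u,w}$ are positive and have total trace $o(1)$. The pinching inequality $\rho_{u,v}\le N\sum_l\rho_{u,(v,l)}$ and (8) finish the proof. ∎

### B. Two Auxiliary Lemmas

The first lemma is a form of the mistake bound for matrix multiplicative weights [18], [19].

**Lemma 8.** Let $\mathcal Q$ be a finite set of operators on $\mathbb C^D$ with $0\le H\le\tau$ for all $H\in\mathcal Q$. Let $0<\eta\le n$. For each $E\ge0$ with $\operatorname{Tr}E\tau\le\Gamma$, there is a list of at most $4n\Gamma\eta^{-2}\ln(D+1)$ signed elements of $\mathcal Q$ from which all the numbers $\min\{\operatorname{Tr}EH,n\}$ can be computed to within $\eta$, without knowledge of $E$.

*Proof.* Complete $\tau^{1/2}E\tau^{1/2}/\Gamma$ to a state $\rho$ on $\mathbb C^{D+1}$, and put $\bar H=\tau^{-1/2}H\tau^{-1/2}\oplus0$. Then $0\le\bar H\le I$ and $x:=\operatorname{Tr}EH=\Gamma\operatorname{Tr}\rho\bar H$.

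Maintain a state $\pi\propto e^G$, starting from $G=0$, with estimates $\hat x=\Gamma\operatorname{Tr}\pi\bar H$. If some truncated estimate errs by more than $\eta$, add $\pm\lambda\bar H$ to $G$, where $\lambda=\eta/2n$ and the sign is that of $x-\hat x$.

By the Golden–Thompson inequality, $D(\rho\|\pi)$, in nats, falls by at least $[\lambda|x-\hat x|-\lambda^2\hat x]/\Gamma$. This is at least $(\lambda\eta-\lambda^2n)/\Gamma=\eta^2/(4n\Gamma)$. For $\hat x\le n$ the bound is immediate, and for $\hat x>n$ the expression increases with $\hat x$. Initially $D(\rho\|\pi)\le\ln(D+1)$. The list records the updates. ∎

For matrices $Y_u$ with a common domain $\mathcal H$, let $Y=[Y_u]_{u\in C}$ be the block row with domain $\mathbb C^C\otimes\mathcal H$. Call a projector on this space *$\theta$-flat* if each diagonal block has operator norm at most $\theta$.

**Lemma 9.** If $Y_uY_u^\dagger\le\gamma+\Delta_u$ for all $u\in C$, with $\gamma,\Delta_u\ge0$, then some $\theta$-flat projector $Q$ satisfies
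$$
\|Y(I-Q)\|_2^2\le2\theta^{-1}\operatorname{Tr}\gamma+2\sum_u\operatorname{Tr}\Delta_u .
$$

*Proof.* By Douglas' factorization lemma [22], $Y_u=\gamma^{1/2}A_u+\Delta_u^{1/2}A_u'$ with contractions $A_u,A_u'$. Put $A=[A_u]$, and let $Q$ be the spectral projector of $A^\dagger A$ for $[1/\theta,\infty)$. Then $Q\le\theta A^\dagger A$, so $Q$ is $\theta$-flat. Also $\|A(I-Q)\|^2\le1/\theta$, which gives the bound. ∎

### C. Short Descriptions of Tests

Choose a constant $L$ with $(d^2|\mathcal U|)^{2/L}\le2^\delta$. Let $n=Lb$, and divide the positions into blocks $S_1,\dots,S_L$ of length $b$.

**Proposition 10.** For large $n$, there is a family $\mathcal F$ of subsets of $\mathcal U^n$, with $\log|\mathcal F|\le2^{n(\mathsf I+8\delta)}$, that has the following property. Let an $r$-round test have at most $d^{2n}+1$ outcomes per round, and let $f(u)$ be its acceptance probability on $\rho_u$. Then there is a random set $\mathcal A\in\mathcal F$ such that
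$$
\Pr(u\in\mathcal A)\le f(u)+o(1)\ \text{ for every }u,\qquad\mathbb EP(\mathcal A)\ge\sum_uP(u)f(u)-o(1). \tag{12}
$$

*Proof.* By padding with zero operators, we may assume that all tests have the same tree, with $2^{O(n)}$ vertices.

**Sampling the transcript.** Attach an independent rate-one exponential variable $Z_v$ to each vertex other than the root. For each $u$, define a path by letting $v_s(u)$ be the child $w$ of $v_{s-1}(u)$ that minimizes $Z_w/\Pr(w\mid v_{s-1}(u),u)$. The path has the law of the transcript on $\rho_u$. The minima $\xi_1(u),\dots,\xi_r(u)$ are independent rate-one exponentials, independent of the path.

Let $Z(v)$ be the product of the variables along the path to $v$. Let $\widehat E_v^j$ be $E_v^j$ divided by those factors of $Z(v)$ that belong to node $j$'s rounds. Put $K_v^j=(\widehat E_v^j)^{1/2}$ and $\Psi_u^j=(\alpha_u^j)^{1/2}$. For $v=v_t(u)$,
$$
Z(v)=\Pr(v\mid u)\prod_{s\le t}\xi_s(u),\qquad\|K_v^j\Psi_u^j\|_2^2=\prod_{s\le t:\,i(s)=j}\xi_s(u)^{-1}. \tag{13}
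$$

With probability $1-o(1)$, all $Z_v\ge2^{-n^2}$. Also $\mathbb E[Z_v^{-1};Z_v\ge2^{-n^2}]\le n^2$. Hence, for constants $c_v\ge0$, Markov's inequality gives
$$
\sum_vc_v/Z(v)\le n^{2r+1}\sum_vc_v\quad\text{with probability }1-o(1). \tag{14}
$$
The same holds with $Z_v$ in place of $Z(v)$.

**The record.** We write a record for a reader who knows the ensemble, but neither the test nor the variables $Z_v$. After round $t$, the record depends only on the test and the variables of depth at most $t$. It determines:

- a set $\Omega$ of *active* sequences, with a vertex $\phi(u)$ of depth $t$ for each $u\in\Omega$;
- matrices $\Phi_u^j$, for $u\in\Omega$, which stand in for $\Psi_u^j$;
- for each node $j$ that has spoken, operators $\tau_x^j\ge0$, indexed by the vertices $x$ at the depth of its latest turn.

Put $\Gamma=2^{n(\mathsf I+6\delta)}$. We maintain three properties, with some $\varepsilon=o(1)$ that may change from round to round.

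(a) $\mathbb EP(\Omega)\ge1-\varepsilon$.

(b) For every $u$, the probability that $u$ is active but not *accurate* is at most $\varepsilon$. Accurate means that $\phi(u)=v_t(u)$ and $\|K^j_{\phi(u)}(\Phi_u^j-\Psi_u^j)\|_2\le\varepsilon$ for all $j$.

(c) $\Phi_u^j\Phi_u^{j\dagger}\le\tau_x^j$ whenever the path to $\phi(u)$ contains $x$, and $\sum_x\operatorname{Tr}\widehat E_x^j\tau_x^j\le\Gamma$.

Initially, $\Omega=\{u:P(u)\ge2^{-n(H(U)+\delta)}\}$ and $\Phi_u^j=\Psi_u^j$. We now pass from $t$ to $t+1$, dropping the superscript $i=i(t+1)$.

By (c), Lemma 8 applies to $E=\bigoplus_x\widehat E_x$. It lets us record any $2^{O(n)}$ numbers of the form $\|K_xY\|_2^2$, where the reader knows $Y$ and $YY^\dagger\le4\tau_x$. The numbers are truncated at $n$ and recorded to precision $\eta=n^{-1}(d^2|\mathcal U|)^{-b}$. This takes
$$
2^{n(\mathsf I+7\delta)}\operatorname{poly}(n)\ \text{ bits}. \tag{15}
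$$
At the node's first turn its operator is the identity, so the reader can compute the numbers in Steps 1–3 unaided.

**Step 1: Truncation.** Let $B\to\infty$ so slowly that $B\le n/8$ and $B^{4r}(\varepsilon+\varepsilon_b)\to0$. Here $\varepsilon_b$ is the error term of Proposition 7 at length $b$. Record $\|K_{\phi(u)}\Phi_u\|_2^2$, and deactivate $u$ if the estimate exceeds $B-1$. The remaining values are at most $B$. By (b) and (13), the expected loss of $P$-mass is $o(1)$.

**Step 2: Compression within a block.** Let $C_v=\{u\in\Omega:\phi(u)=v\}$ and $\theta=2^{-b(h-4\delta)}$. Fix a block $S$. Split $C_v$ into *fibers* $C_{v,z}$ according to $z=u_{S^c}$, and put
$$
X_{v,z}=\big[\sqrt{P(u)}\,K_v\Phi_u\big]_{u\in C_{v,z}}.
$$
We claim that there are $\theta$-flat projectors $Q_{v,z}$ on $\mathbb C^{C_{v,z}}\otimes\mathcal H_{A_i^S}$, extended by the identity on the other positions, such that
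$$
\sum_{v,z}\|X_{v,z}(I-Q_{v,z})\|_2^2\to0\quad\text{in probability}. \tag{16}
$$

Let $\Omega'$ contain the active, accurate sequences with $\xi_1(u),\dots,\xi_t(u)\in[B^{-2},B^2]$. Replace $\Phi_u$ by $1_{\Omega'}(u)\Psi_u$. The total squared change in the matrices $X_{v,z}$ has mean at most $\varepsilon^2+B(\varepsilon+2rB^{-2})=o(1)$.

For fixed $z$, the operators $E^j_{v,z}=\operatorname{Tr}_{S^c}[E_v^j(I\otimes\alpha_z^j)]$ form a protocol on $b$ copies. Define $\widehat E_{v,z}$ in the same way. After the replacement, each term of (16) equals the corresponding term for the block row with entries
$$
Y_u=1_{\Omega'}(u)\sqrt{P(u)}\;\widehat E_{v,z}^{1/2}\,\Psi_{u_S}.
$$
Apply Proposition 7 to each of these protocols, and multiply its operators by the probability of $z$. Using (13), we obtain
$$
Y_uY_u^\dagger\le\frac{B^{2r}}{Z(v)}\big(\gamma_{v,z}+1_{\Omega'}(u)\Delta_{u,v}\big),\qquad
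\sum_{v,z}\operatorname{Tr}\gamma_{v,z}\le2^{-b\delta}\theta,\qquad\sum_{u,v}\operatorname{Tr}\Delta_{u,v}\le\varepsilon_b .
$$
The operators $\gamma_{v,z}$ and $\Delta_{u,v}$ are not random. Lemma 9 bounds the total error by
$$
2B^{2r}\Big[\theta^{-1}\sum_{v,z}\frac{\operatorname{Tr}\gamma_{v,z}}{Z(v)}+\sum_{u\in\Omega'}\frac{\operatorname{Tr}\Delta_{u,v_t(u)}}{Z(v_t(u))}\Big].
$$
By (14), the first term in brackets is exponentially small with probability $1-o(1)$. By (13), the second has mean at most $B^{2r}\varepsilon_b$. This proves (16).

The reader can find such projectors. A term of (16) equals $\operatorname{Tr}\mathsf G_{v,z}(I-Q_{v,z})$, where $\mathsf G_{v,z}=\operatorname{Tr}_{S^c}X_{v,z}^\dagger X_{v,z}$. By polarization, the entries of $\mathsf G_{v,z}$ are determined by the numbers
$$
\|K_v(\Phi_uO+\Phi_{u'}O')\|_2^2\le4B,
$$
where $u,u'\in C_{v,z}$, and $O,O'$ are matrix units on the block multiplied by fourth roots of unity.

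Record these numbers, for every block. They give $\mathsf G_{v,z}$ to within $O(\eta d^{2b}|\mathcal U|^b)P(C_{v,z})=O(1/n)P(C_{v,z})$ in trace norm. The reader chooses, by a fixed rule, a $\theta$-flat projector that is optimal for the estimate. Then (16) still holds.

**Step 3: Composition of the blocks.** Fix $v$. Let $Q_l$ be the direct sum, over the fibers of block $S_l$, of the chosen projectors. Put $Q=Q_L\cdots Q_1$. Let $\iota_u$ be the inclusion of the $u$th summand into $\mathbb C^{C_v}\otimes\mathcal H_{A_i^n}$. Then
$$
\|Q\iota_u\|^2\le\theta^L. \tag{17}
$$
Indeed, a vector in the range of $Q_l\cdots Q_1\iota_u$ is supported on sequences that agree with $u$ on $S_{l+1}$. Distinct such sequences lie in distinct fibers of $S_{l+1}$. Hence $Q_{l+1}$ sends the components to orthogonal vectors, and multiplies each squared norm by at most $\theta$.

Define
$$
\boldsymbol\Phi_v=\big[\sqrt{P(u)}\,\Phi_u\big]_{u\in C_v},\qquad
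\Phi_u'=P(u)^{-1/2}\boldsymbol\Phi_vQ\iota_u,\qquad
\tau_v'=2^{n(\mathsf I+5\delta)}\boldsymbol\Phi_v\boldsymbol\Phi_v^\dagger .
$$
By (17), the initial choice of $\Omega$, and Step 1,
$$
\Phi_u'\Phi_u'^\dagger\le\tau_v'\quad(u\in C_v),\qquad\sum_v\operatorname{Tr}\widehat E_v\tau_v'\le B\,2^{n(\mathsf I+5\delta)}. \tag{18}
$$
Telescoping gives $\|X(I-Q)\|_2\le\sum_l\|X(I-Q_l)\|_2$ for every $X$. So, by (16), there is $\varepsilon'=o(1)$ such that
$$
\sum_{u\in\Omega}P(u)\|K_{\phi(u)}(\Phi_u'-\Phi_u)\|_2^2\le\varepsilon'
$$
with probability at least $1-\varepsilon'$.

This bounds only an average under $P$, whereas (b) concerns every sequence. We therefore record the numbers $\|K_{\phi(u)}(\Phi_u'-\Phi_u)\|_2^2$. Lemma 8 applies with the operators $2\tau_x+2\sum_v\tau_v'$, where $v$ runs over the depth-$t$ descendants of $x$. By (18), the cost is again (15).

Deactivate $u$ if its estimate exceeds $\sqrt{\varepsilon'}+1/n$. The expected loss of mass is at most $\varepsilon'+\sqrt{\varepsilon'}$. Every remaining accurate sequence satisfies
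$$
\|K_{\phi(u)}(\Phi_u'-\Psi_u)\|_2^2\le\varepsilon''\quad\text{for some }\varepsilon''=o(1). \tag{19}
$$

**Step 4: The next message.** Reveal the variables of depth $t+1$. For each child $w$ of $v$, set $\tau_w=\tau_v'$. By (2), (14) and (18), $\sum_w\operatorname{Tr}\widehat E_w\tau_w\le\Gamma$ with probability $1-o(1)$. If this fails, deactivate all sequences and set all $\tau_w=0$. Thus (c) holds with $\Phi_u'$ as the new matrices.

Record $\|K_w\Phi_u'\|_2^2$ for all children $w$ of $\phi(u)$, and move $\phi(u)$ to a child with the largest estimate.

To check (b), fix $u$ and suppose that it was active and accurate, with $\phi(u)=v$. Since $\Pr(Z_w<y)\le y$, a union bound using (2) and (19) gives
$$
\max_w\|K_w(\Phi_u'-\Psi_u)\|_2^2\le\sqrt{\varepsilon''},
$$
except with conditional probability $\sqrt{\varepsilon''}$.

The two largest values of $\|K_w\Psi_u\|_2^2$ are $\mu/\xi_{t+1}$ and $\mu/(\xi_{t+1}+\xi')$. Here $\mu=\|K_v\Psi_u\|_2^2$ is given by (13), and $\xi'$ is conditionally exponential with rate at most one. So, with probability $1-o(1)$, the largest value is below $n/2$ and the gap exceeds all the errors. The reader then selects $v_{t+1}(u)$. The operators of the other nodes have not changed, so (b) holds.

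After round $r$, let $\mathcal A$ consist of the active sequences assigned to accepting leaves. Properties (a) and (b) give (12). The record contains at most $4r$ lists of length (15), together with $r$ failure flags, which bounds $|\mathcal F|$. ∎

### D. Proof of Theorem 5

Choose $\delta$ with $\mathsf I+9\delta<R$. We may assume that $L$ divides $n$, by lengthening the codewords and ignoring the extra copies.

For a given pair of states, tests with $d^{2n}+1$ outcomes per round suffice. Indeed, rescaling the speaker's operators throughout a child's subtree rescales that child's contribution to the bias. Apply Carathéodory's theorem for cones to the pairs (operator, contribution), from the root downwards.

By Hoeffding's inequality, the codebook gives every $\mathcal A\in\mathcal F$ frequency at least $P(\mathcal A)-1/n$, except with probability $|\mathcal F|\exp(-2^{nR+1}/n^2)=o(1)$. For such a codebook and every test, (12) gives
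$$
2^{-nR}\sum_cf(u(c))\ge\mathbb EP(\mathcal A)-o(1)\ge\sum_uP(u)f(u)-o(1).
$$
Exchanging "accept" and "reject" gives the opposite inequality. ∎

## V. Network Analysis

We prove Theorems 1 and 4 together.

### A. Achievability Proof

**Reduction to positive definite states.** Let $\mathcal D_s$ depolarize each node with probability $s$. If $\omega'$ is interior, then $\mathcal D_s^{-1}(\omega')$ is separable for small $s$. Hence $\omega'$ is a mixture of products of positive definite states.

Given $\sigma\in\mathscr S(\omega)$, write
$$
\omega=(1-\sqrt s)\,\mathcal D_s(\omega)+\sqrt s\,\omega'.
$$
Then $\omega'=\omega+O(\sqrt s)$ is interior for small $s$. Decompose the first term into the states $\mathcal D_s(\rho_a)$, and the second as above. In the broadcast case, dephase the $X$ factors.

The new extension has positive definite factors. Conditioning on which term was used, and applying the AFW inequality, shows that $\mathsf I_r$ and $I(X;U)$ increase by amounts that vanish with $s$. We may therefore assume that Theorem 5 applies to $\sigma$.

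**Codebook generation.** Let $R_0+R_1>\mathsf I_r(\sigma)$. Take $R_1=0$ in the no-communication network, and $R_1>I(X;U)$ in the broadcast network. Draw the codewords $u(m_0,m_1)$ independently from $p^n$.

**Encoder.** In the broadcast network, as in [1], [4], node 1 selects $m_1$ with probability proportional to $p_{X|U}^n(x^n\mid u(m_0,m_1))$.

**Decoders.** Each node $j$ that prepares a state outputs $\alpha^j_{u(m_0,m_1)}$.

**Error analysis.** Let $\widehat\tau$ be the uniform mixture of the states $\rho_{u(m_0,m_1)}$. In the no-communication network, $\widehat\rho=\widehat\tau$.

In the broadcast network, $\|\widehat\rho-\widehat\tau\|_1$ is at most the average over $m_0$ of
$$
\Big\|p_X^n-2^{-nR_1}\sum_{m_1}p^n_{X|U}(\cdot\mid u(m_0,m_1))\Big\|_1 .
$$
Its mean vanishes for $R_1>I(X;U)$, by classical soft covering [4].

Theorem 5 now gives $\mathbb E\,\mathsf d_r(\widehat\rho,\omega^{\otimes n})\to0$ for finite $r$. For $r=\infty$, it gives $\mathbb E\sum_{r'}2^{-r'}\mathsf d_{r'}(\widehat\rho,\omega^{\otimes n})\to0$. In either case, choose codebooks that do no worse than the mean. ∎

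### B. Converse Proof

For a probability measure $\mu$ on the compact set of one-copy product states, with mean $\bar\mu$, put
$$
\chi_\Lambda(\mu)=H(\Lambda\bar\mu)-\int H(\Lambda\rho)\,d\mu(\rho)=\int D(\Lambda\rho\|\Lambda\bar\mu)\,d\mu(\rho).
$$
For each channel $\Lambda$, this is weakly continuous in $\mu$.

Consider a sequence of codes with vanishing error, and let $M=(M_0,M_1)$. Given $M$, the state is a product across the nodes. Let $\mu_n$ be the law of its conditional marginal in a uniformly random position. Pass to a subsequence with a weak limit $\mu$. Since $r\ge m$, the nodes can perform informationally complete local measurements on any one copy. Hence $\bar\mu=\omega$.

Fix a channel $\Lambda$ in (4). Running its protocol on all copies in parallel, followed by any measurement at node $i$, is a test with $t+1\le r$ rounds. Thus $\|\Lambda^{\otimes n}(\widehat\rho-\omega^{\otimes n})\|_1\to0$. Denote the output system by $O$. Continuity and subadditivity of entropy give
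$$
n(R_0+R_1)\ge I(M;O^n)\ge nH(\Lambda\omega)-\sum_kH(O_k\mid M)-o(n).
$$
Therefore $R_0+R_1\ge\chi_\Lambda(\mu)$ for every such $\Lambda$.

In the broadcast network, we also have
$$
nR_1\ge I(X^n;M_1\mid M_0)=I(X^n;M)\ge\sum_kI(X_k;M).
$$
So $R_1\ge\chi_\Lambda(\mu)$ when $\Lambda$ keeps only $X$.

It remains to make the support finite. On states supported within the support of $\omega$, the function $\rho\mapsto D(\Lambda\rho\|\Lambda\omega)$ is convex, and concave up to a binary entropy. It takes values in $[0,\log(1/\lambda)]$, where $\lambda$ is the smallest nonzero eigenvalue of $\omega$. The AFW argument [21] therefore gives a modulus of continuity independent of $\Lambda$.

Partition the support of $\mu$ into finitely many cells of small diameter. On each cell, use Carathéodory's theorem to replace $\mu$ by a finitely supported measure on that cell with the same mass and mean. The result is an extension in $\mathscr S(\omega)$, or in $\mathscr S_{\rm BC}(\omega)$, on which all the $\chi_\Lambda$ are uniformly close to their values at $\mu$. ∎

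### C. Proof of Corollary 2

Suppose that $\omega$ is classical at every node except possibly $i$. Given codes that pass all local tests, let the other nodes dephase their outputs. The trace distance of the dephased output from $\omega^{\otimes n}$ is attained by a test in which those nodes announce their basis outcomes and node $i$ decides. Hence $\mathsf C\le\mathsf C_\infty$. The reverse inequality always holds.

Conversely, suppose that $\mathsf C_\infty(\omega)=\mathsf C(\omega)$. By Carathéodory's theorem and compactness, some $\sigma$ attains (1). It maximizes $\sum_ap(a)\sum_jH(\alpha_a^j)$. This maximum is a concave function of the target, so it has a supergradient at the interior point $\omega$. That is, some Hermitian $G$ satisfies
$$
\sum_jH(\alpha^j)\le\operatorname{Tr}\Big(G\bigotimes_j\alpha^j\Big)
$$
for all product states, with equality at each $\rho_a$. Each $\alpha_a^j$ thus maximizes entropy minus a linear function. It is a Gibbs state, and hence positive definite.

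By Theorem 1, $\mathsf I_\infty(\sigma)=I(U;A_1\cdots A_m)$. Allow in (3) any finite family of positive operators with $\sum_v\bigotimes_jE_v^j=I$. Carathéodory's theorem bounds the number of terms needed, so the supremum of $I(U;VA_i)$ over these families and over $i$ is attained. The optimal channel $\Lambda$ preserves every $D(\rho_a\|\omega)$.

By Petz's theorem [23], one channel recovers every $\rho_a$ from $\Lambda\rho_a$. Consequently,
$$
D(\Lambda\rho_a\|\Lambda\rho_{a'})=\sum_jD(\alpha_a^j\|\alpha_{a'}^j).
$$
Expanding the logarithm in (3) writes the left side as $\sum_jD(\mathcal N_j\alpha_a^j\|\mathcal N_j\alpha_{a'}^j)$. Here $\mathcal N_i$ is $\Lambda$ with the other inputs fixed to their states for the letter $a$. For $j\ne i$, $\mathcal N_j$ is the measurement with effects $E_v^j\prod_{l\ne j}\operatorname{Tr}(E_v^l\alpha_a^l)$.

By data processing, equality holds term by term. A measurement preserves the relative entropy of two positive definite states only if they commute [23], [24]. So, for each $j\ne i$, all the $\alpha_a^j$ commute, and $\omega$ is classical at node $j$. ∎

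### D. Proof of Corollary 3

By Section V-B, the formula in Theorem 1 equals $\min_{\bar\mu=\omega}\sup_\Lambda\chi_\Lambda(\mu)$. Weak compactness makes this lower semicontinuous in $\omega$. Mixing the point $I/d^m$ into $\mu$ with weight $s$ raises each $\chi_\Lambda$ by at most $h_2(s)$. Hence the limit as $s\downarrow0$ is the value of the formula at $\omega_0$. The same reasoning applies to (1).

The product states supported on the symmetric subspace are the states $\psi^{\otimes m}$ with $\psi$ pure. This gives the first limit. Taking $t=0$ gives the lower bound $\log d$.

For the upper bound, let $\psi$ be Haar distributed. Let $\Pi_k$ be the symmetric projector on $k$ factors, and $D_k$ its rank. Since $\Pi_{2m}\le\Pi_m\otimes\Pi_m$, every function $f(\psi)=\operatorname{Tr}E\psi^{\otimes m}$ with $E\ge0$ satisfies
$$
\mathbb Ef^2\le\frac{D_m^2}{D_{2m}}(\mathbb Ef)^2\le\binom{2m}m(\mathbb Ef)^2 .
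$$
Jensen's inequality gives $I(U;V)\le\log\binom{2m}m$. Also $I(U;A_i\mid V)\le\log d$.

Now let $m=2$, still with Haar measure. Let $g(E,F)$ be the contribution to $\chi_\Lambda$ of an outcome with operator $F$ at the node that keeps its system and $E$ at the other node. This function is homogeneous in each argument and invariant under joint rotations. By data processing, it is subadditive in $E$ and superadditive in $F$.

Given $\sum_vE_v\otimes F_v=I$, we may therefore assume that each $E_v$ is a rank-one projector. Rotate each pair so that $E_v=|0\rangle\langle0|$, and let $F$ be the sum of the rotated $F_v$. Then
$$
\operatorname{Tr}F=d^2,\qquad\langle0|F|0\rangle=\sum_v\operatorname{Tr}E_vF_v=d,
$$
the latter being the trace of the swap operator. Averaging $F$ over the stabilizer of $|0\rangle\langle0|$ gives $dI$. Hence $\chi_\Lambda\le d\,g(|0\rangle\langle0|,I)$, which is the value attained when node 1 measures in a basis.

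For any other $\mu$ with mean $\omega_0$, a Haar-random basis attains this same value on average. Thus it is the minimax value. For the basis outcome $Y$, one has $I(U;Y)=\log d-(\frac12+\dots+\frac1d)\log e$ [25]. Given $Y=y$, node 2 holds $(I+|y\rangle\langle y|)/(d+1)$, whose entropy is $\log(d+1)-\frac2{d+1}$. The sum of these two quantities is (5). ∎

## VI. Summary and Discussion

We determined the cost of coordination when the simulation is tested by the network's own means. For interior separable targets and any fixed number $r\ge m$ of rounds, the total rate is governed by the information that a one-copy protocol can gather at a single node. Among interior states, those with at most one nonclassical node are the only ones for which the no-communication capacity does not drop.

Two cases remain open. For targets on the boundary of the separable set, the converse holds, but the achievability proof uses positive definiteness in Lemma 6 and Proposition 7. The converse also holds when the number of rounds is unrestricted as $n$ grows, but our error estimates do not cover such tests. We have not bounded the cardinality of $U$.
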